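# The Price of Preservation: Library Size in Continual Representation Learning without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can avoid forgetting by freezing what it has learned, reusing what fits the new data, and appending the rest. The MoRe framework does this with a library of decoder directions, and justifies reuse through identifiability. We ask how large such a library must become when individual stages do not identify the $m$ latent factors. If a stage may use only as many directions as it has active factors, the answer is $\Theta(m^2)$. If it may use a small constant fraction more, the answer depends on the instantaneous effects among the factors. Without them, $\Theta(m\log m)$ directions are necessary and sufficient. With them, $m^{2-o(1)}$ directions are necessary, for almost every choice of parameters on one fixed schedule, while $o(m^2)$ always suffice. These two bounds follow from a connection with Ruzsa–Szemerédi graphs. We also determine the optimal exponent when reconstruction may be approximate.

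## 1 Introduction

Freezing old components protects past knowledge, but it makes every early choice permanent. A component that explains today's data may be a mixture of factors that later appear separately. The learner must then add replacements, so the cost of preservation appears as growth.

MoRe [1] gives this trade-off a concrete form. Each stage activates some of the factors of a latent time series. In the linear case, the learner saves decoder directions, reuses those lying in the span of the incoming data, and appends new ones as needed. If every stage identifies the true directions, each is stored once.

However, the generative model of [1] also permits instantaneous effects within a layer, and identifying the individual factors then takes further assumptions. When these fail, a stage leaves the directions ambiguous. Later stages may resolve the ambiguity, but the learner cannot wait for them. This raises a quantitative question: *how many directions must a learner freeze, when $m$ would suffice in hindsight?*

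Our contributions are as follows. (1) We determine the optimal library size without instantaneous effects. (2) We show that instantaneous effects force a nearly quadratic library, even if each stage may use far more directions than it has factors. (3) We give a learner that is subquadratic for any fixed positive slack. (4) We determine the optimal exponent under approximate reconstruction. The table summarizes the results for exact reconstruction, where a stage with $r$ factors may use $(1+\varepsilon)r$ directions.

| Model | $\varepsilon=0$ | Fixed $\varepsilon\in(0,1/8]$ |
|---|---|---|
| No instantaneous effects, non-Gaussian noise (from [2]) | $m$ | $m$ |
| No instantaneous effects, arbitrary noise | $(m^2+3m-2)/2$ | $\Theta(m\log m)$ |
| Instantaneous effects allowed | $\Theta(m^2)$ | $m^{2-o(1)}$, and $o(m^2)$ |

## 2 Problem Setting

**Data Generating Process with Partial Views.** We use one layer of the model of [1], with linear mechanisms and linear mixing. A stage has a nonempty active set $S\subseteq[m]$. Inactive factors are held at zero, and active factors keep their structural equations:

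$$
X_t=AZ_t,\qquad Z_t=E_S\,(WZ_t+BZ_{t-1}+\xi_t),\qquad Z_0=0. \tag{1}
$$

Here $E_S$ is the coordinate projection onto $S$, and $A\in\mathbb R^{n\times m}$ has linearly independent columns $a_1,\dots,a_m$. The matrix $W$ holds acyclic instantaneous effects, and $B$ holds delayed effects. The noise is independent across coordinates and time, with mean zero and variance one. All stages share $A$, $B$, $W$ and the noise laws.

The covariance $\Sigma_S$ of $X_1$ has range

$$
V_S=\operatorname{span}\{a_i:i\in S\},
$$

and all observations of the stage lie in this space. A *schedule* is a fixed finite sequence $S_1,S_2,\dots$ of active sets.

**Preservation-First Learners.** At stage $s$, the learner receives the law of the observed process. It enlarges its finite library $\mathcal L_{s-1}\subset\mathbb R^n$ to $\mathcal L_s$, starting from $\mathcal L_0=\emptyset$. It then selects $R_s\subseteq\mathcal L_s$ such that

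$$
V_{S_s}\subseteq\operatorname{span}R_s,\qquad |R_s|\le(1+\varepsilon)|S_s|. \tag{2}
$$

We call $\varepsilon\ge0$ the *slack*. MoRe matches the width to the rank of the data, which is the case $\varepsilon=0$. Some limit on the width is essential, since otherwise one basis would serve all stages.

The learner may be any measurable randomized rule, with unlimited memory and computation. Let $\Lambda(m,\varepsilon)$ be the infimum, over learners, of the worst-case expected size of the final library. Let $\Lambda_0(m,\varepsilon)$ be the same quantity for models with $W=0$.

If $W=0$ and the noise is non-Gaussian, independent component analysis (ICA) identifies the active columns up to order and scale [2], so $m$ directions suffice. Instantaneous effects break this argument.

**Example 1 (One Common Cause).** Let $A=\mathrm{Id}$, let the noise be Laplace, and let factor $1$ affect every other factor instantaneously with weight one. On the stage $\{1\}\cup D$, ICA returns the coordinate vectors $e_x$ for $x\in D$, together with $e_1+\sum_{x\in D}e_x$. The last direction lies in the span of the stage $\{1\}\cup D'$ only if $D\subseteq D'$.

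Now present all sets $D$ of size $\lfloor(m-1)/2\rfloor$. A learner that reuses saved directions in the span and completes them with ICA directions appends a new one at every stage. Its library is exponentially large.

**From One Layer to a Hierarchy.** Suppose there are $d$ layers of width $m$, and each stage also reveals the active subspace of every layer. Then the bounds of Theorems 1–3 below hold after multiplication by $d$. For the upper bounds, run one learner per layer. For the lower bounds, run the hard schedule in each layer in turn. The proofs count newly appended directions and allow any finite earlier library. Identifying the layers therefore does not remove the cost studied here.

## 3 Theoretical Guarantees

We first treat models without instantaneous effects, then the general model, and finally approximate reconstruction. The learners are described in Section 4, and full proofs are in Appendix A.

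**Theorem 1 (Library Size without Instantaneous Effects).** *We have $\Lambda_0(m,0)=(m^2+3m-2)/2$. For $1/m\le\varepsilon\le1/8$,*

$$
\Lambda_0(m,\varepsilon)=\Theta\!\left(\frac{m\log m}{\varepsilon\log(1/\varepsilon)}\right),
$$

*with absolute implied constants.*

**Proof Sketch.** The covariances reveal the subspace of each cell in the Venn diagram of the active sets. The learner renews a cell's basis only after the cell has shrunk by a factor of $1+\varepsilon$. Gaussian noise hides the rotation inside each cell, which forces a comparable number of renewals.

A small slack thus makes the rotational ambiguity of Gaussian models inexpensive. Our main result shows that the ambiguity caused by instantaneous effects remains expensive under much larger slack.

**Theorem 2 (Instantaneous Effects Force a Nearly Quadratic Library).** *For every large $m$, there are a partition $[m]=I\sqcup K$ and a schedule of at most $m$ stages with the following property. Fix any noise laws and any learner with slack $\varepsilon\le e^{\sqrt{\ln m}}$. For Lebesgue-almost every $(A,B,W)$ whose instantaneous effects all run from $I$ to $K$, the learner almost surely stores at least*

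$$
m^{2-O(1/\log\log m)}
$$

*directions. This holds for every order of the stages, even if the learner knows the schedule.*

**Proof Sketch.** After a reparametrization, the weight of an edge $i\to x$ is invisible until some stage activates $i$ without $x$. We construct $m^{1-o(1)}$ stages, each of which reveals many such weights for $m^{1-o(1)}$ parents at once. The construction uses nearly complete graphs that split into few induced matchings [3]. Each stage reveals too many new dimensions for the slack to absorb.

One may append all singleton stages to this schedule, so that the full sequence identifies every column of $A$ up to order and scale. The lower bound is unaffected. Hence identifiability from the whole sequence does not imply that a small library can be built along the way.

**Theorem 3 (A Subquadratic Learner).** *We have $\Lambda(m,0)\le m^2$, and $\Lambda(m,\varepsilon)=o(m^2)$ for every fixed $\varepsilon>0$. Both bounds are achieved by deterministic learners that see only the spans $V_{S_s}$.*

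*Conversely, suppose a bipartite graph on $m$ vertices is an edge-disjoint union of $N$ induced matchings, each of size at least $\gamma m$. Then $\Lambda(m,\gamma/2)\ge\gamma mN/2$.*

**Proof Sketch.** The learner tracks implications of the form "whenever $i$ was active, so was $x$." It uses its slack to avoid paying for stages that refute few implications. Each remaining expensive stage yields a large matching of refuted implications. These matchings are induced in an ordered sense, so there are only $o(m)$ of them.

Together, the two parts imply the Ruzsa–Szemerédi theorem [4] that $N=o(m)$ for fixed $\gamma$. A combinatorial input of that strength is therefore unavoidable.

We finally relax exact reconstruction. Write $\Pi_V$ for the orthogonal projection onto $V$, and $\Pi_R^\perp$ for the projection onto $(\operatorname{span}R)^\perp$. The *error* of a stage is

$$
\|\Pi_{R_s}^\perp\Pi_{V_{S_s}}\|_F^2\,/\,|S_s|.
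$$

This is the normalized mean squared error for isotropic data on the stage's span.

**Theorem 4 (Approximate Reconstruction).** *Let $n=m$, and let $A$ have condition number at most $\kappa$.*

*(a) Given $\eta\in(0,1]$ and a bound $N$ on the number of stages, put $L=\lceil12\kappa^2\ln(2m^2N)\rceil$. There is a learner with $|R_s|\le L|S_s|$ that stores $O(\kappa^2Lm\log(2m)/\eta)$ directions. With probability at least $1-1/m$, its error is at most $\eta$ at every stage.*

*(b) Fix $\alpha\in(0,1]$ and $c>0$, and let $\kappa=3$. Suppose that, on every such model and every schedule of at most $m$ stages, a learner achieves error at most $m^{-\alpha}$ and $|R_s|\le(\ln m)^c|S_s|$ at all stages with probability at least $1/2$. Then its worst-case expected library size is at least $m^{1+\alpha-o(1)}$.*

**Proof Sketch.** For (a), the learner samples directions from a covariance matrix for each factor, and renews them only when a relative entropy potential drops substantially. For (b), we make the argument of Theorem 2 quantitative on blocks of size $m^\alpha$.

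For $c>1$, the optimal size in the setting of (b) is therefore $m^{1+\alpha+o(1)}$.

## 4 Method

The map $S\mapsto V_S$ is injective. It sends unions to sums, intersections to intersections, and cardinalities to dimensions. We can therefore describe the learners using sets, although they operate on subspaces.

### 4.1 Lazy Splitting without Instantaneous Effects

A *cell* is a maximal set of already seen factors that have been active in exactly the same stages. If $W=0$, then $\Sigma_S=\sum_{i\in S}a_ia_i^\top$. The active columns are then orthonormal for the observable inner product $u^\top\Sigma_S^+v$ on $V_S$. Hence $V_{S\setminus c}$ can be computed from $V_c$ for any $c\subseteq S$. Together with sums and intersections, this gives the subspace of every cell.

Each cell $c$ has an *anchor* $\hat c\supseteq c$, for which a basis of $V_{\hat c}$ is stored. At each stage the learner proceeds as follows.

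1. Split the old cells by the active set. The parts inherit their anchors.
2. If a part $c$ has $|\hat c|>(1+\varepsilon)|c|$, make it its own anchor and append a basis of $V_c$. Do the same for the cell of newly seen factors.
3. Use the bases of the anchors of the active cells.

The selected directions satisfy (2).

### 4.2 Rounding Up a Stage

The general learner replaces each active set $S$ by a slightly larger *reference set* $T$. Let $O$ be the union of the earlier reference sets. For $i\in O$, let $C_i$ be the intersection of those that contain $i$.

Call $P\subseteq O$ *closed* if $C_i\subseteq P$ for all $i\in P$. The closed sets are $\emptyset$ and the sets obtained from reference sets by unions and intersections, so their subspaces are known.

A *class* $c$ consists of all factors with the same set $C_i=C$. We call $C$ its *hull*. The hulls are exactly the nonempty closed sets that are not unions of smaller closed sets. Moreover, $C\setminus c$ is the union of the closed sets properly contained in $C$. Thus $V_C$ and $V_{C\setminus c}$ are known.

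The learner maintains the following invariant: *each class $c$ with hull $C$ owns $|c|$ stored directions in $V_C$ that form a basis modulo $V_{C\setminus c}$.* On receiving $V_S$, it proceeds as follows.

1. Choose a closed set $P$ minimizing
$$
\Phi(P)=\varepsilon\sqrt{|S|\cdot|(S\cap O)\setminus P|}+|P\setminus S|. \tag{3}
$$
2. Add $T=S\cup P$ to the reference sets and update the classes.
3. For a class whose hull was already a hull, select its directions from those owned by the old class. For every other class, append new directions satisfying the invariant.
4. Use the directions owned by the classes contained in $T$.

### 4.3 Approximate Reuse

Dimensions of intersections determine the sizes of all regions of the Venn diagram. The learner can therefore assign label sets $S_s\subseteq[m]$ online with the correct region sizes. After one permutation of the columns of $A$, these are the true active sets.

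For positive semidefinite matrices, let

$$
\mathrm{KL}(Q'\|Q)=\operatorname{tr}(Q'\ln Q'-Q'\ln Q-Q'+Q),
$$

with value $+\infty$ unless $\operatorname{range}Q'\subseteq\operatorname{range}Q$. For tuples of matrices, sum over the entries.

Draw independent $m\times L$ standard Gaussian matrices $G_1,\dots,G_m$ once. Initialize $Q_i=\mathrm{Id}/m$ and store the columns of each $Q_i^{1/2}G_i$. Put $\eta'=\eta/(16\kappa^2)$. At a stage with active set $S$:

1. Minimize $\sum_{i\in S}\mathrm{KL}(Q_i'\|Q_i)$ subject to
$$
Q_i'\succeq0,\quad \operatorname{tr}Q_i'\le1,\quad \operatorname{range}Q_i'\subseteq V_S,\quad \sum_{i\in S}Q_i'\succeq\kappa^{-2}\Pi_{V_S}. \tag{4}
$$
2. If the minimum exceeds $\eta'|S|$, set $Q_i=Q_i'$ and append the columns of $Q_i^{1/2}G_i$, for all $i\in S$.
3. Use the columns of $Q_i^{1/2}G_i$ for $i\in S$.

## 5 Related Work

The library and its reuse rule come from Sun et al. [1], who study library growth experimentally. Identification of temporal latents is established without instantaneous effects in [5], and with them under further assumptions in [6, 7]. Identification under changing sets of active latents is studied in [8]. These results concern what the data eventually determine, whereas we count the commitments made before that point.

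The closest algorithmic work is that of Balcan, Blum and Vempala [9]. For tasks lying in $N$ subspaces of dimension $r$, their sparse representation has at most $Nr$ features. Our bounds in Theorems 1 and 3 exploit shared factors and do not depend on $N$. Their analysis of Boolean features counts surviving implications between variables, an idea that also underlies our elementary $m^2$ bound. Memory lower bounds for continual learning [10] concern a different resource, since our learners have unlimited memory. To our knowledge, no superlinear lower bound was known for the libraries considered here.

Ruzsa–Szemerédi graphs are an established source of lower bounds in streaming [11]. We use the construction of Alon, Moitra and Sudakov [3], which builds on work of Fox and Loh, and the ordered variant introduced by Behnezhad and Ghafari [12]. We claim no new bounds on these graphs. Section 4.1 adapts the smaller-half accounting of partition refinement [13], and Section 4.2 uses Birkhoff's representation of distributive lattices. Section 4.3 uses matrix relative entropy as a potential, as in [14].

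## 6 Conclusion

We determined how a frozen library grows when stages do not identify their factors. Without instantaneous effects, a small slack reduces the overhead to a logarithmic factor. With them, the library can remain nearly quadratic, and its size is tied to an extremal problem on induced matchings. The lower bounds also apply to learners that overwrite directions, as in the capacity-constrained regime of [1]. There they bound the total number of directions ever written by a learner that serves every stage.

## Appendix A: Definitions and Proofs

### A.1 Definitions and Preliminaries

A matching is *induced* if no other edge of the graph joins two of its vertices. We write $h$ for the binary entropy in nats. We use the following known results.

- **F1** ([12, Theorem 2]). Fix $\gamma>0$. Let $M_1,\dots,M_N$ be edge-disjoint matchings of size at least $\gamma v$ on $v$ vertices, with each $M_j$ induced in $M_1\cup\dots\cup M_j$. Then $N=o(v)$.
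- **F2** ([15, Theorem 3.6]). For independent random symmetric matrices $Y_j$, any $\theta>0$ and any $u\in\mathbb R$,
$$
\Pr\Big[\lambda_{\max}\Big(\sum_jY_j\Big)\ge u\Big]\le e^{-\theta u}\operatorname{tr}\exp\Big(\sum_j\ln\mathbb Ee^{\theta Y_j}\Big).
$$
- **F3** (Gaussian concentration). A $\sigma$-Lipschitz function of a standard Gaussian vector falls $u$ below its mean with probability at most $e^{-u^2/(2\sigma^2)}$. A standard Gaussian $a\times b$ matrix has operator norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$.

All our lower bounds for exact reconstruction rest on one lemma.

**Lemma 1 (Resampling).** *Let $\mathcal L$ be a fixed finite set and $V$ a random $r$-dimensional subspace. Let $R$ be a random set with $V\subseteq\operatorname{span}R$ and $|R|\le w$, and put $k=|R\setminus\mathcal L|$. Let $V^0,\dots,V^p$ be independent copies of $V$, where $p\ge1$.*

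*(a) If $\dim\sum_jV^j\ge r'$ almost surely, then $k\ge(r'-w)/p$ almost surely.*

*(b) If $\bigcap_jV^j=\{0\}$ almost surely, then $k\ge r-p(w-r)$ almost surely.*

*Proof.* The pair $(R\cap\mathcal L,k)$ takes finitely many values. Fix a value of positive probability and put $U=\operatorname{span}(R\cap\mathcal L)$. Then $\dim U+k\le w$, and the event $\dim(U+V)\le\dim U+k$ has positive probability. By independence, it holds for all $p+1$ copies with positive probability. We work on that event.

For (a), we have $r'\le\dim U+(p+1)k\le w+pk$.

For (b), each $U\cap V^j$ has dimension at least $r-k$, and hence codimension at most $w-r$ in $U$. Intersecting $U\cap V^0$ with the other $p$ spaces gives $0\ge r-k-p(w-r)$. ∎

### A.2 Proof of Theorem 1

**Step 1: The forest of anchors.** Consider the learner of Section 4.1. When a part becomes its own anchor, call it a child of its previous anchor. The roots of this forest are disjoint. The children of an anchor of size $a$ are disjoint subsets of it, each of size less than $a/(1+\varepsilon)$. The library size is at most the sum of all anchor sizes.

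For $a\ge2$, complete the children with singletons to a partition of the anchor. Its part sizes satisfy $a_j\le a/(1+\varepsilon)$, and there are at least two parts.

**Step 2: Upper bound without slack.** Put $g(a)=(a^2+3a-2)/2$. Then $g(1)=1$, and for positive integers $a,b$,

$$
g(a)+g(b)=g(a+b)-ab-1\le g(a+b)-(a+b).
$$

Hence $a+\sum_jg(a_j)\le g(a)$. By induction, an anchor of size $a$ and its descendants have total size at most $g(a)$. Summing over the roots gives at most $g(m)$.

**Step 3: Upper bound with slack.** Put $h_0=h(\varepsilon/(1+\varepsilon))$, and let $\beta$ be the largest of the fractions $a_j/a$. The entropy of these fractions is at least $h(\beta)\ge h_0$ if $\beta\ge1/2$, and at least $\ln2\ge h_0$ otherwise. Therefore

$$
a+\sum_j\Big(a_j+\frac{a_j\ln a_j}{h_0}\Big)\le a+\frac{a\ln a}{h_0}.
$$

The same induction bounds the library by $m+m\ln m/h_0$. Finally, $h_0=\Theta(\varepsilon\ln(1/\varepsilon))$.

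**Step 4: The cost of a split.** For the lower bounds, take Gaussian noise, $W=0$, $B=\mathrm{Id}/2$, and a uniformly random orthogonal matrix $A$. The law of a stage then depends only on $V_S$.

Start from the single cell $[m]$. To *split* a cell $c$ of size $a$, activate a fixed subset $S\subset c$ of size $r=a-j$, where $1\le j<a$. Rotating the columns indexed by $c$ changes no earlier law. So, given the past and $V_c$, the space $V_S$ is uniform among the subspaces of codimension $j$ in $V_c$.

Almost surely, $\lceil a/j\rceil$ independent copies of it intersect trivially. By Lemma 1(b), the number of selected directions that are new at this stage is almost surely at least

$$
r\,(1-\varepsilon a/j). \tag{5}
$$

**Step 5: Lower bound without slack.** Present $[m],[m-1],\dots,[1]$, followed by $\{2\},\dots,\{m\}$. Stage $[r]$ selects $r$ new directions, all lying in $V_{[r]}$. This accounts for $m(m+1)/2$ directions.

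For $i\ge2$, stage $\{i\}$ needs a nonzero multiple of $a_i$. Almost surely it is not among those already counted. Indeed, the directions counted at stages $[r]$ with $r<i$ are orthogonal to $a_i$. Those with $r\ge i$ were chosen while the line of $a_i$ was still uniform in $V_{[i]}$. This adds $m-1$ directions, for a total of $g(m)$.

**Step 6: Lower bound with slack.** Split cells of size $a\ge2$ using $j=\lceil2\varepsilon a\rceil\le a/2$. By (5), each split costs at least $a/4$.

If $m\ge\varepsilon^{-2}$, keep splitting cells of size $a\ge1/\varepsilon$. Then $j\le3\varepsilon a$, so each split lowers $\sum_c|c|\ln|c|$ by at most $a\,h(3\varepsilon)$. This sum falls from $m\ln m$ to at most $m\ln(1/\varepsilon)\le\frac12m\ln m$. The total cost is at least $m\ln m/(8h(3\varepsilon))$.

If $m<\varepsilon^{-2}$, the claimed order is $m/\varepsilon$. Keep splitting the larger part while its size is at least $m/2$. Each split removes at most $3\varepsilon m$ factors. There are thus at least $1/(6\varepsilon)$ splits, each costing at least $m/8$. ∎

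### A.3 Proof of Theorem 2

Let $[m]=I\sqcup K$, and let $W_{xi}$ vanish unless $x\in K$ and $i\in I$. Write $I_s=S_s\cap I$ and $D_s=S_s\cap K$.

**Step 1: What a stage reveals.** Since $W^2=0$, the matrices

$$
\tilde A=A(\mathrm{Id}+W),\qquad \tilde B=B(\mathrm{Id}+W)
$$

satisfy $A=\tilde A(\mathrm{Id}-W)$ and $B=\tilde B(\mathrm{Id}-W)$. The change of parameters $(A,B,W)\leftrightarrow(\tilde A,\tilde B,W)$ is a diffeomorphism, so it preserves null sets.

Fix $S$, and put $W^S=(\mathrm{Id}-E_S)WE_S$ and $Y_t=Z_t-E_SWZ_t$. The vector $Y_t$ is supported on $S$ and agrees with $Z_t$ on $I$, so $WZ_t=WE_SY_t$. It follows that $(\mathrm{Id}-W)Z_t=(\mathrm{Id}-W^S)Y_t$. Equation (1) becomes

$$
X_t=\tilde A(\mathrm{Id}-W^S)Y_t,\qquad Y_t=E_S\big(\tilde B(\mathrm{Id}-W^S)Y_{t-1}+\xi_t\big). \tag{6}
$$

Thus, given $\tilde A$ and $\tilde B$, the law of a stage depends only on the weights $W_{xi}$ with $i$ active and $x$ inactive. Taking $t=1$ also shows that $V_{S_s}$ is the image under $\tilde A$ of the span of

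$$
e_x\quad(x\in D_s),\qquad v_i=e_i-\sum_{x\in K\setminus D_s}W_{xi}e_x\quad(i\in I_s). \tag{7}
$$

**Step 2: Schedules that keep revealing new weights.**

**Definition 1.** A schedule is *$p$-revealing* if, for every stage $s$, there are pairwise disjoint $p$-element sets $F_{s,i}\subseteq K\setminus D_s$, indexed by $i\in I_s$, such that $F_{s,i}\subseteq D_{s'}$ for every other stage $s'$ with $i\in I_{s'}$.

This property does not depend on the order of the stages. Call the weights $W_{xi}$ with $i\in I_s$ and $x\in F_{s,i}$ *fresh* at stage $s$. By (6), they do not enter the law of any other stage.

**Lemma 2.** *On a $p$-revealing schedule, for almost every $(A,B,W)$, stage $s$ almost surely appends at least $|I_s|-\varepsilon|S_s|/p$ directions.*

*Proof.* Draw the free entries of $(\tilde A,\tilde B,W)$ as independent standard Gaussians. Condition on the learner's randomness and on all entries except the fresh weights of stage $s$. This fixes $\mathcal L_{s-1}$.

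Take $p+1$ independent copies of the fresh weights, giving vectors $v_i^0,\dots,v_i^p$ in (7). For each $i$, the $p$ differences $v_i^j-v_i^0$ are supported on $F_{s,i}$ and have a joint density there. Almost surely they span $\mathbb R^{F_{s,i}}$.

The sum of the copies of $V_{S_s}$ therefore contains the images under $\tilde A$ of all $v_i^0$ and of all $e_x$ with $x\in D_s\cup\bigcup_iF_{s,i}$. These are $|S_s|+p|I_s|$ independent vectors. Lemma 1(a) gives the stated bound, and Fubini's theorem transfers it to almost every parameter value. ∎

**Step 3: A large revealing schedule.**

**Lemma 3.** *Let $m$ be large and $p=\lceil e^{2\sqrt{\ln m}}\rceil$. There is an integer $\omega$ with $m^{1-O(1/\ln\ln m)}\le\omega\le m$, and a $p$-revealing schedule on $[m]$ with between $\omega/2$ and $\omega$ stages, each satisfying $\omega/2\le|I_s|\le\omega$ and $|D_s|\le\omega$.*

*Proof.* We use a bipartite form of the geometric graph of [3], and verify the parameters we need. Put

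$$
b=\lfloor(\ln m)^{1/10}\rfloor,\qquad q=\Big\lfloor\frac{\ln(m/2)}{\ln(18b)}\Big\rfloor,\qquad \Omega=[b]^q,\qquad \omega=b^q.
$$

Since $q\sim10\ln m/\ln\ln m$, for large $m$ we have $q\ge b^4\ln(4p)$ and $p\le18^q$. Also,

$$
\omega\ge m/(36b\cdot18^q)=m^{1-O(1/\ln\ln m)}.
$$

*The graph.* Let $\mu$ be the mean of $\|u-y\|^2$ over $u,y\in\Omega$. Take left and right copies of $\Omega$, and join $u$ to $y$ when $\big|\|u-y\|^2-\mu\big|\le q$. By Hoeffding's inequality, the fraction of non-edges is at most $2e^{-2q/b^4}\le1/(2p)$. So at least half of the left vertices have at most $\omega/p$ non-neighbors. Call these vertices *good*.

*The matchings.* Group the edges by the sum $u+y$, which takes at most $(2b)^q$ values. Distinct edges $(u,y)$ and $(u',y')$ in one group are vertex-disjoint. The parallelogram law gives

$$
\|u-y'\|^2=\|u'-y\|^2=\tfrac12\big(\|u-y\|^2+\|u'-y'\|^2\big)-\|u-u'\|^2.
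$$

Hence another edge can join them only if $\|u-u'\|^2\le2q$. The number of vectors in $\mathbb Z^q$ of squared norm at most $2q$, including zero, is at most

$$
4^q\Big(\sum_{j\in\mathbb Z}2^{-j^2}\Big)^q\le9^q.
$$

Greedy coloring splits each group into at most $9^q$ induced matchings. In total there are at most $(18b)^q\le m/2$ matchings.

*The schedule.* Create one factor in $I$ for each matching, and let $K=\Omega\times[p]$, so that $|K|\le m/2$. Put any remaining factors in $I$ and never activate them. Each good vertex $u$ defines a stage, with

$$
I_u=\{\text{matchings covering }u\},\qquad D_u=\{\text{non-neighbors of }u\}\times[p].
$$

Then $|I_u|=\deg u\in[\omega/2,\omega]$ and $|D_u|\le\omega$.

For $i\in I_u$, let $y$ be the partner of $u$ in the matching $i$, and set $F_{u,i}=\{y\}\times[p]$. These sets are pairwise disjoint and avoid $D_u$. If $i$ also covers $u'\ne u$, then $(u',y)$ is a non-edge, because $i$ is induced. Hence $F_{u,i}\subseteq D_{u'}$. ∎

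**Step 4: Conclusion.** Since $\varepsilon/p\to0$, Lemma 2 shows that every stage of this schedule appends at least $\omega/2-2\varepsilon\omega/p\ge\omega/4$ directions. The total is at least $\omega^2/8=m^{2-O(1/\log\log m)}$. ∎

### A.4 Proof of Theorem 3

For the upper bounds we may assume $\varepsilon\le1$. We use the learner of Section 4.2.

**Step 1: Correctness.** Suppose an updated set $C_i'$ equals an old hull $C$. Then $i\in C$, so $C_i\subseteq C=C_i'\subseteq C_i$, and the hull of $i$ is unchanged.

Consequently, a new class $c'$ with an old hull $C$ is contained in the old class $c$ with that hull. The space $V_C/V_{C\setminus c'}$ is a quotient of $V_C/V_{C\setminus c}$, so a basis can be selected from the old directions. The invariant is therefore maintained.

A closed set is a union of classes. List these classes by nondecreasing hull size. For each class $c$ in the list, $C\setminus c$ is a union of earlier classes. By induction along the list, the owned directions form a basis of the closed set's subspace.

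The learner thus uses exactly $|T|$ directions, and they span $V_T\supseteq V_S$. Since $|P\setminus S|\le\Phi(P)\le\Phi(\emptyset)\le\varepsilon|S|$, condition (2) holds.

**Step 2: Charging.** Charge factor $i$ once when $C_i$ is first defined, and once whenever it shrinks. These charges cover all appended directions. Since $1\le|C_i|\le m$, each factor is charged at most $m$ times. This proves $\Lambda(m,0)\le m^2$.

**Step 3: Expansion.** Let $\varepsilon>0$. At a given stage, using the sets before the update, put $J=(S\cap O)\setminus P$. Only factors in $T$ can have their hulls shrink, and those in $P$ do not, because $P$ is closed. Apart from first charges, the stage therefore costs at most $|J|$.

Suppose $J\ne\emptyset$. For $J'\subseteq J$, let $\Gamma(J')=\big(\bigcup_{i\in J'}C_i\big)\setminus T$. Comparing $P$ with the closed set $P\cup\bigcup_{i\in J'}C_i$ in (3) gives

$$
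|\Gamma(J')|\ge\varepsilon\sqrt{|S|}\Big(\sqrt{|J|}-\sqrt{|J|-|J'|}\Big)\ge\frac\varepsilon2\sqrt{\frac{|S|}{|J|}}\;|J'|. \tag{8}
$$

Consider the bipartite graph of pairs $(i,x)$ with $i\in J$ and $x\in C_i\setminus T$. A vertex cover that omits exactly $J'$ from $J$ must contain $\Gamma(J')$. By (8), its size is at least $|J|-|J'|+\varepsilon|J'|/2\ge\varepsilon|J|/2$. By König's theorem, the graph has a matching of size at least $\varepsilon|J|/2$. Denote it by $M_s$ at stage $s$.

**Step 4: The matchings are induced in reverse order.** Place all these matchings on a left and a right copy of $[m]$. Every pair in $M_s$ has its left end in the reference set $T_s$ and its right end outside $T_s$.

No pair $(i,x)$ in a later matching has this property. Indeed, $x\in C_i$ at that later stage, so $i\in T_s$ implies $x\in T_s$. Hence the matchings are edge-disjoint, and $M_s$ is induced in its union with all later matchings.

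**Step 5: Counting.** Fix $\theta\in(0,1)$. First charges cost at most $m$. We divide the other charges according to the type of stage.

- *Stages with $|S|\le\theta m$.* After such a charge, $|C_i|\le|T|\le2\theta m$. These charges total at most $2\theta m^2$.
- *Stages with $|J|\le\theta^2|S|$.* By (8), each charge removes at least $\varepsilon/(2\theta)$ elements from a set $C_i$. These charges total at most $2\theta m^2/\varepsilon$.
- *All other stages.* Here $|J|>\theta^3m$, so $|M_s|\ge\varepsilon\theta^3m/2$. By Step 4 and F1, there are $o(m)$ such stages. Each costs at most $m$.

Thus $\limsup_m\Lambda(m,\varepsilon)/m^2\le2\theta+2\theta/\varepsilon$. Letting $\theta\to0$ proves the upper bound.

**Step 6: The converse.** Let $I$ and $K$ be the sides of the given graph, and let $M_1,\dots,M_N$ be its induced matchings. Let $I_s$ consist of the vertices of $I$ covered by $M_s$. Let $D_s$ consist of the vertices of $K$ not covered by $M_s$. Take $F_{s,i}$ to contain only the partner of $i$ in $M_s$.

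If another matching covers $i$, it cannot cover this partner, because it is induced. So the schedule is $1$-revealing. With $\varepsilon=\gamma/2$, Lemma 2 gives at least $\gamma m/2$ new directions at each stage. ∎

### A.5 Proof of Theorem 4(a)

Only spans enter the algorithm, so we may scale $A$ to have singular values in $[1/\kappa,1]$. The matrices $Q_i^\star=a_ia_i^\top$ then satisfy (4) at every stage.

**Step 1: Library size.** Let $\Psi=\sum_{i\le m}\mathrm{KL}(Q_i^\star\|Q_i)\ge0$. Initially $\Psi\le m(1+\ln m)$. The set (4) is compact and convex, and $\mathrm{KL}$ is lower semicontinuous. So a minimizer $Q'$ exists, and it has finite value whenever $\Psi$ is finite.

For tuples indexed by $S$ and $\theta\in(0,1)$, put $Q^\theta=\theta Q^\star+(1-\theta)Q'$. Expanding the definition gives

$$
\theta\,\mathrm{KL}(Q^\star\|Q)+(1-\theta)\,\mathrm{KL}(Q'\|Q)
=\mathrm{KL}(Q^\theta\|Q)+\theta\,\mathrm{KL}(Q^\star\|Q^\theta)+(1-\theta)\,\mathrm{KL}(Q'\|Q^\theta).
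$$

The first term on the right is at least $\mathrm{KL}(Q'\|Q)$, and the last is nonnegative. Rearranging, dividing by $\theta$ and letting $\theta\to0$ yields the usual Pythagorean inequality

$$
\mathrm{KL}(Q^\star\|Q)\ge\mathrm{KL}(Q'\|Q)+\mathrm{KL}(Q^\star\|Q').
$$

Each update therefore lowers $\Psi$ by at least $\eta'|S|$ and appends at most $L|S|$ directions. The library has size at most $Lm+Lm(1+\ln m)/\eta'$.

**Step 2: The selected directions are close to ideal ones.** After the update decision, $\sum_{i\in S}\mathrm{KL}(Q_i'\|Q_i)\le\eta'|S|$. Expand in eigenbases of $Q_i'$ and $Q_i$, and use $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. This gives

$$
\sum_{i\in S}\big\|(Q_i')^{1/2}-Q_i^{1/2}\big\|_F^2\le\eta'|S|.
$$

Let $H$ and $H'$ concatenate the matrices $Q_i^{1/2}G_i$ and $(Q_i')^{1/2}G_i$, respectively, over $i\in S$. The matrices $Q_i$ and $Q_i'$ do not depend on the $G_i$. Hence $\|H-H'\|_F^2$ is a weighted sum of $\chi^2_L$ variables with total weight at most $\eta'|S|$. Since $\mathbb Ee^{\chi_L^2/4}=2^{L/2}$, the inequalities of Jensen and Markov give

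$$
\Pr\big[\|H-H'\|_F^2>4L\eta'|S|\big]\le2^{L/2}e^{-L}\le e^{-L/2}.
$$

**Step 3: The ideal directions span well.** A column $y$ of $H'$ is a centered Gaussian vector in $V_S$ with covariance $Q_i'$. It satisfies

$$
\mathbb E(yy^\top)^2=(\operatorname{tr}Q_i')Q_i'+2(Q_i')^2\preceq3Q_i'.
$$

Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $\ln u\le u-1$, we obtain $\ln\mathbb Ee^{-yy^\top/3}\preceq-Q_i'/6$. Apply F2 on $V_S$ to the matrices $-yy^\top$, with $\theta=1/3$. By (4), except with probability at most $me^{-L/(12\kappa^2)}$,

$$
H'H'^\top\succeq\frac{L}{4\kappa^2}\Pi_{V_S}.
$$

**Step 4: Conclusion.** When the bounds of Steps 2 and 3 both hold,

$$
\frac{L}{4\kappa^2}\|\Pi_R^\perp\Pi_{V_S}\|_F^2\le\|\Pi_R^\perp H'\|_F^2=\|\Pi_R^\perp(H'-H)\|_F^2\le4L\eta'|S|.
$$

The error is then at most $16\kappa^2\eta'=\eta$. The total failure probability is at most $N(m+1)e^{-L/(12\kappa^2)}\le1/m$. ∎

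### A.6 Proof of Theorem 4(b)

**Step 1: The random model.** Put $m_0=\lfloor m^\alpha\rfloor$. Run the schedule of Lemma 3 on each of $\lfloor m/m_0\rfloor$ disjoint blocks of size $m_0$. There are at most $m$ stages. Here $\omega=m_0^{1-o(1)}$, and $p$ grows faster than every power of $\ln m$.

Within each block, draw the weights from $I$ to $K$ independently from $\mathcal N(0,\sigma^2)$, where $\sigma=1/(6\sqrt{m_0})$. Set all other weights to zero, and take $\tilde A=\mathrm{Id}$ and $\tilde B=\mathrm{Id}/2$. By F3, $\|W\|\le1/2$ with probability $1-o(1)$. On this event, $A=\mathrm{Id}-W$ has condition number at most $3$.

**Step 2: One choice of old directions.** Fix a stage, and condition on everything except its fresh weights. Put $\ell=|I_s|\in[\omega/2,\omega]$ and $w=2\omega(\ln m)^c$, so that $w$ bounds the permitted width.

Let $H$ be the matrix whose columns are the vectors $v_i$ of (7). Then $H=H_0-\sigma G$, where $H_0$ is fixed. The columns $g_i$ of $G$ are independent standard Gaussian vectors supported on the disjoint sets $F_{s,i}$.

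Fix a subspace $U$ of dimension at most $w$. Let $\phi_U(G)$ be the Frobenius distance from $\Pi_U^\perp H$ to the matrices of rank at most $\ell/32$. Let $\Delta$ be the Frobenius distance from $\Pi_U^\perp G$ to the matrices of rank at most $\ell/16$. The triangle inequality gives

$$
\phi_U(G)+\phi_U(-G)\ge2\sigma\Delta.
$$

The columns of $G$ are orthogonal, so its operator norm is $\max_i\|g_i\|$. Hence

$$
\Delta^2\ge\|G\|_F^2-\|\Pi_UG\|_F^2-\frac{\ell}{16}\max_i\|g_i\|^2.
$$

Since $p/\ln m\to\infty$, all $\|g_i\|^2$ lie in $[p/2,2p]$ with probability $1-o(1)$. Disjointness of the supports gives $\mathbb E\|\Pi_UG\|_F^2\le w$. So, for large $m$, with probability at least $3/4$,

$$
\Delta^2\ge p\ell/2-8w-p\ell/8\ge p\ell/4.
$$

By the symmetry of $G$, it follows that $\mathbb E\phi_U\ge\frac38\sigma\sqrt{p\ell}$. The function $\phi_U$ is $\sigma$-Lipschitz, so F3 gives

$$
\Pr\big[\phi_U^2\le\sigma^2p\ell/64\big]\le e^{-p\ell/32}.
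$$

**Step 3: All choices of old directions.** Suppose $|\mathcal L_{s-1}|\le m^2$. Then at most $(m^2+1)^w=e^{o(p\ell)}$ subspaces are spanned by at most $w$ old directions. Take a union bound over these subspaces and over the stages. With probability $1-o(1)$, at every stage with $|\mathcal L_{s-1}|\le m^2$, every such $U$ satisfies

$$
\phi_U^2>\frac{p\ell}{2304\,m_0}. \tag{9}
$$

**Step 4: Conclusion.** With probability at least $1/2-o(1)$, the learner meets its guarantees, $\|W\|\le1/2$, and the event of Step 3 holds. We work on this event.

Suppose a stage with $|\mathcal L_{s-1}|\le m^2$ appends at most $\ell/32$ directions. Let $U=\operatorname{span}(R_s\cap\mathcal L_{s-1})$. Then $\Pi_U^\perp-\Pi_{R_s}^\perp$ has rank at most $\ell/32$. The columns of $H$ lie in $V_{S_s}$, and $\|H\|\le3/2$. Hence

$$
\phi_U^2\le\|\Pi_{R_s}^\perp H\|_F^2\le\tfrac94\,m^{-\alpha}|S_s|\le\frac{9\ell}{m_0}.
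$$

This contradicts (9), because $p\to\infty$.

So either the library exceeds $m^2$ directions, or every stage appends more than $\omega/64$. In both cases its size is at least $\lfloor m/m_0\rfloor\,\omega^2/128=m^{1+\alpha-o(1)}$. Averaging yields a model with condition number at most $3$ on which the expected size is at least $m^{1+\alpha-o(1)}$. ∎

## Appendix B: Limitations

**Scope of the model.** The results concern linear mixing, no observation noise, and inactive factors held at zero. They count decoder directions rather than bits of memory or samples. The lower bounds use designed schedules, and we do not claim that natural data streams behave this way.

**Information and computation.** The learner of Section 4.1 uses population covariances. The other two learners need only the spans, which finitely many observations determine when the noise has a density. We have not optimized running times, and we report no experiments.

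**Remaining gaps.** Theorems 2 and 3 determine the exponent of $\Lambda(m,\varepsilon)$ but leave its subpolynomial factor open. By the converse in Theorem 3, upper bounds on that factor for small $\varepsilon$ give upper bounds for Ruzsa–Szemerédi graphs. Theorem 4(a) uses a logarithmic width factor, and we do not know whether the same library size is achievable with constant slack.
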